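# Nonlinear Metric Subregularity and the Optimal Modulus of Normal Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the solution set of a multimapping between Banach spaces which has a closed, Clarke normally $\omega(\cdot)$-regular graph and is metrically subregular with a nonlinear gauge $\varphi$. We assume that $\varphi(t)$ and $\omega(t)/t$ are concave increasing bijections of $\mathbb R_+$, with $\varphi(t)\ge t$. The best modulus of normal regularity that can be guaranteed for the solution set is then given, up to absolute constants, by an explicit integral. When this integral diverges, we construct a planar solution set which is nowhere Fréchet–Clarke regular. In Hilbert spaces, we characterize the solution sets arising under the global form of these hypotheses.

**Keywords** Normal regularity · Prox-regularity · Nonlinear metric subregularity · Hölder error bound · Semiconvexity

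**Mathematics Subject Classification** 49J52 · 49J53

## 1 Introduction

Consider a closed-graph multimapping $M:X\rightrightarrows Y$, where $X$ and $Y$ are Banach spaces, and a point $\overline y$ whose solution set $S:=M^{-1}(\overline y)$ is nonempty. Suppose that $\operatorname{gph}M$ is normally $\omega(\cdot)$-regular in the sense of S. Adly, F. Nacry and L. Thibault [2], that is,

$$\langle a^\star,a'-a\rangle\le\|a^\star\|\,\omega(\|a'-a\|)$$

for all $a,a'\in\operatorname{gph}M$ and all Clarke normals $a^\star$ at $a$. The set $S$ need not inherit any such property. Qualification conditions under which it does have been studied since the works of H. Federer [11] and J.-P. Vial [20]; see [1, 2, 19].

In 2024, F. Nacry, V.A.T. Nguyen and J. Venel [17, Proposition 3.1 and Remark 3.1] showed that metric subregularity is such a condition. If

$$d(x,S)\le\gamma\, d(\overline y,M(x))\tag{1.1}$$

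holds near each point of $S$ with a common constant $\gamma$, then $S$ is normally $(1+\gamma)\omega(\cdot)$-regular with respect to Fréchet normals.

In many problems only a nonlinear estimate

$$d(x,S)\le\varphi\big(d(\overline y,M(x))\big)\tag{1.2}$$

is available, for instance a Hölder one [13, 14, 15]. Some regularity is then lost. For $1/2\le q<1$, the multimapping $M(u,v):=[\,|v|^{1/q}-u^2,+\infty[$ has a prox-regular graph and satisfies (1.2) with $\overline y=0$ and $\varphi(s)=s^q$. Its solution set $\{|v|\le|u|^{2q}\}$ is not prox-regular, and it is a double cone when $q=1/2$.

We determine how far (1.1) can be weakened, and at what cost. Let $\varphi$ and $\varepsilon(t):=\omega(t)/t$ be concave increasing bijections of $\mathbb R_+$, with $\varphi(s)\ge s$, and set

$$\widehat\omega(t):=t\int_0^t\varphi'(\omega(r))\,\varepsilon'(r)\,dr.\tag{1.3}$$

For multimappings with normally $\omega(\cdot)$-regular graph which satisfy (1.2) on the whole space, we prove the following.

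- If the integral converges, then $S$ is normally $576\,\widehat\omega(\cdot)$-regular with respect to Clarke normals (Theorem 3.1, which also has a local form).
- This modulus is optimal for every such pair $(\omega,\varphi)$. For some $M:\mathbb R^2\rightrightarrows\mathbb R$, each modulus of normal regularity of $S$ is at least $10^{-6}\min\{t,\widehat\omega(t)\}$ (Theorem 5.1(a)).
- If the integral diverges, then $S$ can be a planar curve whose limiting normal cone is $\mathbb R^2$ at every point (Theorem 5.1(b)).

In particular, among the conditions (1.2), only ordinary metric subregularity always preserves $\omega$ up to a constant (Corollary 5.1). In this sense the hypothesis of [17] cannot be weakened. The numerical constants have not been optimized.

The examples come from a converse theorem. In a Hilbert space, and up to a constant factor in $\varphi$, the possible solution sets are exactly those satisfying one inequality on convex combinations (Theorem 4.1). For $\omega(t)=t^2$ and $\varphi(s)=s+s^q$, they are the sets with a normal modulus $ct^{2q}$ when $1/2<q\le1$. They are all the nonempty closed sets when $0<q\le 1/2$ (Corollary 5.2).

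The two ends of this scale have classical antecedents in finite dimensions. For $q=1$, N. Kleinjohann [12] and V. Bangert [5] described sets of positive reach as regular sublevel sets of semiconvex functions. For $q=1/2$, the square of the regularized distance [18, Chapter VI] represents any closed set. Distances from chords are a known way to describe prox-regularity [9, 19]. Related quantitative notions of almost convexity were studied by A. Lytchak [16] and by M.V. Balashov and D. Repovš [4], whose modulus is based on midpoints. We also need points close to the ends of chords, since summing midpoint errors over dyadic scales gives a weaker bound than (1.3) (Remark 5.1). We know of no earlier preservation theorem for normal regularity under (1.2).

Section 2 collects the tools. Section 3 proves the preservation theorem and Section 4 its converse. Section 5 gives the extremal examples and their consequences.

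## 2 Notation and Preliminaries

Spaces are real, and products carry the $2$-norm. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, with $B(x,+\infty)=X$. The dual unit ball is $\mathbb B_{X^\star}$, the convex hull of $A$ is $\operatorname{co}A$, and $d_S:=d(\cdot,S)$.

### 2.1 Normal Cones and Subdifferentials

The Fréchet, limiting and Clarke normal cones satisfy $N^F\subset N^L\subset N^C$. A set is *Fréchet–Clarke regular* at a point where $N^F=N^C$. We use the following standard facts [7, 19]. For $x\in S$,

$$N^F(S;x)\cap\mathbb B_{X^\star}=\partial_Fd_S(x)\subset\partial_Cd_S(x),\qquad N^C(S;x)=\operatorname{cl}_{w^\star}\big(\mathbb R_+\partial_Cd_S(x)\big),\tag{2.1}$$

and $\partial_Cd_S(x)$ is weak$^\star$ compact. If $x$ minimizes a Lipschitz function $h$ over $S$, then $0\in\partial_Ch(x)+N^C(S;x)$.

The cone $N^C(S;x)$ is the polar of the Clarke tangent cone. The latter consists of those $v$ such that, whenever $S\ni x_n\to x$ and $\lambda_n\downarrow0$, there are $v_n\to v$ with $x_n+\lambda_nv_n\in S$ for all large $n$.

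### 2.2 Normally Regular Sets and Semiconvex Functions

**Definition 2.1** ([2]) Let $\rho:\mathbb R_+\to\mathbb R_+$ with $\rho(0)=0$. A set $S$ is *$C$-normally $\rho(\cdot)$-regular* relative to an open set $V$ if

$$\langle x^\star,x'-x\rangle\le\|x^\star\|\rho(\|x'-x\|)\quad\text{for all }x,x'\in S\cap V,\ x^\star\in N^C(S;x).$$

With $N^F$ in place of $N^C$, the set is *$F$-normally $\rho(\cdot)$-regular*. We omit $V$ when $V=X$.

Every set has both properties for $\rho(t)=t$.

We call $f:X\to\mathbb R$ *$\rho(\cdot)$-semiconvex* if, for all $x,x'\in X$ and $\lambda\in[0,1]$,

$$f(x+\lambda(x'-x))\le(1-\lambda)f(x)+\lambda f(x')+\lambda(1-\lambda)\rho(\|x'-x\|).$$

This property passes to finite-valued suprema. We put $M_f(x):=[f(x),+\infty[$, so that $\operatorname{gph}M_f=\operatorname{epi}f$ and $d(0,M_f(x))=\max\{f(x),0\}$.

**Lemma 2.1** *If $\rho$ is continuous and nondecreasing and $f$ is $\rho(\cdot)$-semiconvex, then $\operatorname{epi}f$ is $C$-normally $\rho(\cdot)$-regular.*

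*Proof* Let $a=(x,r)$, $a'=(x',r')$ and $a_n=(x_n,r_n)\to a$ be points of $\operatorname{epi}f$. Set $v_n:=a'-a_n+(0,\rho(\|x'-x_n\|))$. Then $a_n+\lambda v_n\in\operatorname{epi}f$ for all $\lambda\in[0,1]$. Hence $a'-a+(0,\rho(\|x'-x\|))$ is a Clarke tangent vector at $a$. Pairing it with a Clarke normal gives the result. □

### 2.3 Gauges and Nonlinear Subregularity

A *gauge* is a concave increasing bijection $\varphi:\mathbb R_+\to\mathbb R_+$. It is subadditive, and $\varphi(\tau s)\le\tau\varphi(s)$ for $\tau\ge1$. Its right derivative $\varphi'$ is nonincreasing, and $\varphi(s)=\int_0^s\varphi'\ge s\varphi'(s)$.

**Standing assumption.** *From now on, $\varepsilon$ and $\varphi$ are gauges, $\varphi(s)\ge s$ for all $s\ge 0$, and $\omega(t):=t\varepsilon(t)$.*

The condition $\varphi(s)\ge s$ is a normalization, since (1.2) remains true with $s+\varphi(s)$ in place of $\varphi(s)$. We shall repeatedly use

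$$\omega(\tau t)\le\tau\omega(t)\quad(0\le\tau\le1),\qquad\omega(\tau t)\le\tau^2\omega(t)\quad(\tau\ge1).\tag{2.2}$$

**Definition 2.2** The multimapping $M$ is *$\varphi$-subregular for $\overline y$ on $U\subset X$* if (1.2) holds for all $x\in U$, where $S=M^{-1}(\overline y)$ and $\varphi(+\infty):=+\infty$.

Put

$$\mu(r):=\varphi'(\omega(r))\varepsilon'(r),\qquad\widehat\varepsilon(t):=\int_0^t\mu(r)\,dr,\qquad\widehat\omega(t):=t\,\widehat\varepsilon(t).$$

Since $\mu$ is nonincreasing on $]0,+\infty[$, there are two cases. Either $\widehat\varepsilon(t)=+\infty$ for all $t>0$, or $\widehat\varepsilon$ is finite, concave and continuous with $\widehat\varepsilon(0)=0$. In the second case we say that *$\widehat\omega$ is finite*.

**Lemma 2.2** *Let $t>0$ and $t_k:=\varepsilon^{-1}(2^{-k}\varepsilon(t))$. Then $\sum_{k\ge0}\varphi(\omega(t_k))/t_k\le4\,\widehat\varepsilon(t)$.*

*Proof* Set $u_k:=\varepsilon(t_k)$, $W(u):=u\,\varepsilon^{-1}(u)$ and $\Gamma(u):=\varphi(W(u))/W(u)$. A change of variable gives $\widehat\varepsilon(t)=\int_0^{u_0}\varphi'(W(u))\,du$. By convexity of $\varepsilon^{-1}$, we have $W(\sqrt\tau u)\le\tau W(u)$ for $\tau\in[0,1]$. Therefore

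$$\int_0^{u_0}\Gamma=\int_0^1\!\!\int_0^{u_0}\varphi'(\tau W(u))\,du\,d\tau\le\int_0^1\!\!\int_0^{u_0}\varphi'(W(\sqrt\tau u))\,du\,d\tau\le\int_0^1\frac{\widehat\varepsilon(t)}{\sqrt\tau}\,d\tau=2\,\widehat\varepsilon(t).$$

As $\Gamma$ is nonincreasing, $\varphi(\omega(t_k))/t_k=u_k\Gamma(u_k)\le2\int_{u_{k+1}}^{u_k}\Gamma$. It remains to sum over $k$. □

## 3 Preservation of Normal Regularity Under Nonlinear Subregularity

For a nonempty closed set $S$ and a real $\kappa>0$, we consider the *barycenter inequality*

$$d_S(z)\le\kappa\,\varphi\Big(\sum_i\lambda_i\,\omega(\|x_i-z\|)\Big)\tag{B$_\kappa$}$$

for all finite convex combinations $z=\sum_i\lambda_ix_i$ of points of $S$. We also consider the *chord inequality*

$$d_S(x+\lambda(x'-x))\le\kappa\,\varphi\big(\lambda\,\omega(\|x'-x\|)\big)\tag{C$_\kappa$}$$

for all $x,x'\in S$ and $\lambda\in[0,1]$. They are said to hold *in $V$* when the points $x_i,x,x'$ are restricted to $S\cap V$. By (2.2), $(1-\lambda)\omega(\lambda t)+\lambda\omega((1-\lambda)t)\le2\lambda\omega(t)$. Hence (B$_\kappa$) implies (C$_{2\kappa}$).

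The first lemma uses the approximate projection argument of X.Y. Zheng and K.F. Ng [21].

**Lemma 3.1** *Let $G$ be a closed subset of a Banach space which is $C$-normally $\omega(\cdot)$-regular relative to $B(c,\delta)$, where $\delta\in\,]0,+\infty]$. For every convex combination $z=\sum_i\lambda_ia_i$ of points of $G\cap B(c,\delta/3)$, one has*

$$d_G(z)\le4\sum_i\lambda_i\,\omega(\|a_i-z\|).$$

*Proof* Assume $z\notin G$ and fix $\eta\in\,]0,1[$. Ekeland's principle gives $w\in G$ which minimizes $\|\cdot-z\|+\eta\|\cdot-w\|$ over $G$ and satisfies $\|w-z\|\le\min_i\|a_i-z\|$. Thus $w\in B(c,\delta)$ and $\|a_i-w\|\le2\|a_i-z\|$ for all $i$.

The optimality condition provides $w^\star\in N^C(G;w)$ with $\|w^\star\|\le1+\eta$ and $\langle w^\star,z-w\rangle\ge(1-\eta)\|z-w\|$. Consequently,

$$(1-\eta)\,d_G(z)\le\sum_i\lambda_i\langle w^\star,a_i-w\rangle\le4(1+\eta)\sum_i\lambda_i\,\omega(\|a_i-z\|).$$

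Let $\eta\downarrow0$. □

**Proposition 3.1** *Let $M:X\rightrightarrows Y$ be a closed-graph multimapping between Banach spaces, $(\overline x,\overline y)\in\operatorname{gph}M$ and $\delta\in\,]0,+\infty]$. Assume that:*

*(i) $\operatorname{gph}M$ is $C$-normally $\omega(\cdot)$-regular relative to $B((\overline x,\overline y),\delta)$;*

*(ii) $M$ is $\varphi$-subregular for $\overline y$ on $B(\overline x,\delta)$.*

*Then $S:=M^{-1}(\overline y)$ satisfies* (B$_8$) *in $B(\overline x,\delta/3)$.*

*Proof* Let $z=\sum_i\lambda_ix_i$ with $x_i\in S\cap B(\overline x,\delta/3)$. Put $E:=\sum_i\lambda_i\omega(\|x_i-z\|)$ and $r_0:=d((z,\overline y),\operatorname{gph}M)$. Then $r_0<\delta/3$, and $r_0\le4E$ by Lemma 3.1.

For $r\in\,]r_0,\delta/3[$, choose $(u,v)\in\operatorname{gph}M$ within distance $r$ of $(z,\overline y)$. By (ii),

$$d_S(z)\le r+d_S(u)\le r+\varphi(r)\le2\varphi(r).$$

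Letting $r\downarrow r_0$ gives $d_S(z)\le2\varphi(4E)\le8\varphi(E)$. □

We next recover normal regularity from the chord inequality. A chord is shortened repeatedly, along scales at which $\varepsilon$ is halved, and the changes in its direction are added up.

**Proposition 3.2** *Assume that $\widehat\omega$ is finite. Let $S$ be a closed subset of a Banach space satisfying* (C$_\kappa$) *in $B(\overline x,5\delta)$, where $\delta\in\,]0,+\infty]$. Then $S$ is Fréchet–Clarke regular at each point of $S\cap B(\overline x,\delta)$, and it is $C$-normally $36\kappa\,\widehat\omega(\cdot)$-regular relative to $B(\overline x,\delta)$.*

*Proof* Put $\rho:=36\kappa\,\widehat\omega$. We first show that

$$d_S(x+\lambda(x'-x))\le\lambda\rho(\|x'-x\|)\quad\text{for all }x,x'\in S\cap B(\overline x,\delta),\ \lambda\in\,]0,1].\tag{3.1}$$

Let $t:=\|x'-x\|$. The left side is at most $\lambda t$, so we may assume $t>0$ and $36\kappa\,\widehat\varepsilon(t)<1$. Take $t_k$ as in Lemma 2.2 and set $\eta_k:=\varphi(\omega(t_k))/t_k$.

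Suppose that $\|v\|\le2$ and $x+t_kv\in S$. This point lies in $B(\overline x,5\delta)$. Hence, for $s\in[t_{k+1},t_k]$,

$$d_S(x+sv)\le\kappa\varphi\Big(\frac s{t_k}\omega(2t_k)\Big)\le\kappa\varphi\Big(\frac{8s}{t_{k+1}}\omega(t_{k+1})\Big)\le8\kappa s\,\eta_{k+1}.\tag{3.2}$$

Start with $v_0:=(x'-x)/t$. Using (3.2) with $s=t_{k+1}$, choose $v_{k+1}$ inductively so that

$$x+t_{k+1}v_{k+1}\in S,\qquad\|v_{k+1}-v_k\|\le9\kappa\,\eta_{k+1}.$$

The bound $\|v_k\|\le2$ persists, because $9\kappa\sum_j\eta_j\le36\kappa\,\widehat\varepsilon(t)<1$. Now let $s:=\lambda t$ and choose $k$ with $s\in[t_{k+1},t_k]$. Then

$$d_S(x+sv_0)\le s\|v_k-v_0\|+8\kappa s\,\eta_{k+1}\le36\kappa s\,\widehat\varepsilon(t),$$

which is (3.1).

Fix $x,x'\in S\cap B(\overline x,\delta)$. For $z$ near $x$ and small $\lambda>0$, choose $y\in S$ with $\|z-y\|\le d_S(z)+\lambda^2$. By (3.1),

$$d_S(z+\lambda(x'-x))-d_S(z)\le\lambda^2+\lambda\|y-x\|+\lambda\rho(\|x'-y\|).$$

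Divide by $\lambda$ and let $z\to x$ and $\lambda\downarrow0$, so that $y\to x$. We obtain

$$\langle x^\star,x'-x\rangle\le\rho(\|x'-x\|)\quad\text{for all }x^\star\in\partial_Cd_S(x).\tag{3.3}$$

We finish with an argument familiar from the theory of subsmooth sets. Since $\rho(t)=o(t)$, (3.3) and (2.1) give $\partial_Cd_S(x)=N^F(S;x)\cap\mathbb B_{X^\star}$. By the Krein–Šmulian theorem, the convex cone $N^F(S;x)$ is weak$^\star$ closed. It therefore equals $N^C(S;x)$ by (2.1). Thus (3.3) applies to every unit Clarke normal. □

**Theorem 3.1** *Let $M$ satisfy the assumptions of Proposition 3.1, and assume that $\widehat\omega$ is finite. Then $S=M^{-1}(\overline y)$ is $C$-normally $576\,\widehat\omega(\cdot)$-regular relative to $B(\overline x,\delta/15)$. It is also Fréchet–Clarke regular at each of its points in that ball.*

*Proof* Proposition 3.1 gives (C$_{16}$) in $B(\overline x,\delta/3)$. Apply Proposition 3.2. □

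**Corollary 3.1** *Assume that $\widehat\omega$ is finite. Let $(S_i)_{i\in I}$ be closed $C$-normally $\omega(\cdot)$-regular subsets of a Banach space, with nonempty intersection $S$. If $d_S\le\varphi(\sup_id_{S_i})$ everywhere, then $S$ is $C$-normally $288\,\widehat\omega(\cdot)$-regular.*

*Proof* Lemma 3.1, applied to each $S_i$, gives (B$_4$) for $S$. Apply Proposition 3.2 with $\kappa=8$. □

**Remark 3.1** For $\varphi(s)=\gamma s$ one has $\widehat\omega=\gamma\omega$. The result of [17] has a better constant in this case, but it concerns Fréchet normals only. Passing to Clarke normals is not possible for the linear modulus $\sigma t$, $0<\sigma<1$, which our standing assumption excludes. Indeed, $f(u,v):=\big|v-\sigma|u|/2\big|$ is semiconvex with this modulus, and its zero set $S$ satisfies $d_S\le f$. Yet $N^C(S;0)=\mathbb R^2$. ■

**Remark 3.2** In [17], the size of the neighborhoods in (1.1) plays no role. For nonlinear gauges it does. Suppose that $\varphi(s)/s\to+\infty$ as $s\downarrow0$, and let $f(x):=|x(x-h)|$ with $h>0$. This function is semiconvex with modulus $t^2$, and $M_f$ is $\varphi$-subregular near each point of $S=\{0,h\}$. However, every global modulus $\rho$ of $S$ satisfies $\rho(h)\ge h$, and $h$ is arbitrary. ■

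## 4 Characterization of Solution Sets in Hilbert Spaces

Throughout this section, $S$ is a nonempty closed subset of a Hilbert space $\mathcal H$.

**Definition 4.1** The set $S$ is *$\kappa$-representable* if there is an $\omega(\cdot)$-semiconvex function $f:\mathcal H\to\mathbb R_+$, Lipschitz on bounded sets, such that

$$S=\{f=0\}\quad\text{and}\quad d_S(x)\le\kappa\,\varphi(f(x))\ \text{ for all }x\in\mathcal H.$$

It is *representable* if this holds for some $\kappa>0$.

We need one more consequence of (B$_\kappa$), the *hull inequality*

$$d_S(z)\le\kappa\,\varphi\big(\omega(\operatorname{diam}A)\big)\quad\text{for all finite }A\subset S\text{ and }z\in\operatorname{co}A.\tag{H$_\kappa$}$$

The function below is a supremum of smooth functions. Its radial building block is also used in the Whitney-type extension formulas of [3].

**Proposition 4.1** *If $S$ satisfies* (C$_\kappa$) *and* (H$_\kappa$)*, then $S$ is $1920\kappa$-representable.*

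*Proof* **Step 1.** Fix $z\notin S$, put $d:=d_S(z)$, and define $R>0$ by $d=8\kappa\,\varphi(\omega(R))$. We find $\nu$ with $\|\nu\|\le1$ such that $\ell_z(x):=\langle\nu,x-z\rangle+d/2$ satisfies

$$\ell_z(x)\le12\,d\,\frac{\omega(\|x-z\|)}{\omega(R)}\quad\text{for all }x\in S.\tag{4.1}$$

If $R\le4d$, take $\nu:=0$. This works because $\omega(\|x-z\|)\ge\omega(d)\ge\omega(R)/16$ on $S$.

Suppose that $R>4d$. Put $A:=S\cap B[z,R]$ and choose $w\in S$ with $\|w-z\|\le2d<R/2$. By (H$_\kappa$), we have $d_S\le\kappa\varphi(\omega(2R))\le d/2$ on the closed convex hull of $A$. This hull is thus at distance at least $d/2$ from $z$. Projecting $z$ onto it gives a unit vector $\nu$ for which $\ell_z\le0$ on $A$. In particular, (4.1) holds on $A$, and $\ell_z\le d_A$ on $\mathcal H$.

Now let $x\in S$ with $r:=\|x-z\|>R$. Then $t:=\|x-w\|\in[r/2,3r/2]$. Set

$$\lambda:=\frac R{4t}\le\frac12,\qquad y:=w+\lambda(x-w).$$

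We have $\|y-w\|=R/4$ and $\|y-z\|<3R/4$. Points of $S\setminus A$ are therefore farther from $y$ than $w$ is, so $d_A(y)=d_S(y)$. By (C$_\kappa$),

$$\ell_z(y)\le d_S(y)\le\kappa\varphi\big(R\varepsilon(t)/4\big)\le\kappa\varphi\big(R\varepsilon(r)\big)\le\frac d8\,\frac{\varepsilon(r)}{\varepsilon(R)}.$$

Since $\ell_z(w)\ge-3d/2$, it follows that

$$\lambda\ell_z(x)=\ell_z(y)-(1-\lambda)\ell_z(w)\le2d\,\frac{\varepsilon(r)}{\varepsilon(R)}.$$

As $1/\lambda\le6r/R$, this proves (4.1).

**Step 2.** Put $Q(x):=\frac15\int_0^{\|x\|}\varepsilon(r)\,dr$. By concavity of $\varepsilon$, we have $Q(x)\ge\omega(\|x\|)/10$. The function $Q$ is of class $C^1$, with $5\nabla Q(x)=\varepsilon(\|x\|)x/\|x\|$ for $x\neq0$. If $0<\|y\|\le\|x\|$ and $h:=\|x-y\|$, then $\|x\|\ge h/2$, and so

$$5\|\nabla Q(x)-\nabla Q(y)\|\le\frac{2h}{\|x\|}\varepsilon(\|x\|)+\varepsilon(\|x\|)-\varepsilon(\|y\|)\le5\varepsilon(h).$$

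Apply the mean value theorem to the two parts into which $x+\lambda(x'-x)$ divides a segment $[x,x']$. Together with this estimate, it shows that $-Q$ is $\omega(\cdot)$-semiconvex.

**Step 3.** For $z\notin S$, with $d$ and $R$ as in Step 1, define

$$f_z(x):=\frac{\omega(R)}{120\,d}\,\ell_z(x)-Q(x-z).$$

Let $f$ be the supremum of these functions and the zero function. Each $f_z$ is $\omega(\cdot)$-semiconvex and, by (4.1), nonpositive on $S$. Moreover, $f_z(z)=\omega(R)/240$.

Since $\varphi(s)\ge s$, the coefficient of $\ell_z$ is at most $1/(960\kappa)$. We also have $\ell_z(x)\le\frac32\|x-z\|+\frac12d_S(x)$, while $\omega(t)/t\to+\infty$ as $t\to+\infty$. On any fixed ball meeting $S$, the functions $f_z$ with $\|z\|$ large are therefore negative. The remaining ones have uniformly bounded gradients on that ball and are nonpositive at one of its points. Hence $f$ is finite, Lipschitz on bounded sets and $\omega(\cdot)$-semiconvex.

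Finally, $f=0$ on $S$, and for $z\notin S$,

$$d_S(z)=8\kappa\,\varphi(\omega(R))\le8\kappa\,\varphi(240f(z))\le1920\kappa\,\varphi(f(z)).\qquad\square$$

The hull inequality often follows from the chord inequality. The two arguments below adapt ideas from the study of approximately convex sets, namely Carathéodory's theorem and averaging; see [6, 8, 10].

**Lemma 4.1** *Assume* (C$_\kappa$)*. Then* (H$_{K\kappa}$) *holds in each of the following cases:*

*(a) $\dim\mathcal H=n\ge1$, with $K=4n$;*

*(b) $\varphi(s)/s^\alpha$ is nondecreasing for some $\alpha\in\,]0,1]$, with $K=128/\alpha$.*

*Proof* Put $\theta:=\kappa\,\varphi\circ\omega$. Let $A\subset S$ be finite with diameter $D>0$, and let $z\in\operatorname{co}A$. Set $e:=\theta(2D)\le4\theta(D)$.

(a) Write $z=(1-\lambda)z'+\lambda x$ with $z'\in\operatorname{co}A$ and $x\in A$. Let $w$ be a nearest point of $S$ to $z'$. Then $\|w-x\|\le2D$, and (C$_\kappa$) gives $d_S(z)\le d_S(z')+e$. By induction, a convex combination of $k+1$ points of $A$ lies within $ke$ of $S$. Carathéodory's theorem concludes the proof.

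(b) If $D\le32e$, then $d_S(z)\le D\le128\,\theta(D)$. Assume $D>32e$, and let $N$ be the least integer with $2^{-N/2}D\le e$. Then $2N<2+4\log_2(D/e)\le D/e$.

By (C$_\kappa$) and the strict monotonicity of $\varphi$, there is a map $P:S\times S\to S$ such that

$$\Big\|P(x,x')-\frac{x+x'}2\Big\|\le\theta(\|x-x'\|).$$

Let $\xi_0$ be a random vector with values in $A$ and mean $z$. Put $\xi_{k+1}:=P(\xi_k,\xi_k')$, where $\xi_k'$ is an independent copy of $\xi_k$. By induction, for $k\le N$ the finite range of $\xi_k$ has diameter at most $D+2ke\le2D$.

The numbers $\sigma_k:=(\mathbb E\|\xi_k-\mathbb E\xi_k\|^2)^{1/2}$ thus satisfy $\sigma_0\le D$ and $\sigma_{k+1}\le\sigma_k/\sqrt2+e$ for $k<N$. Hence $\sigma_k\le2^{-k/2}D+4e$ for $k\le N$. This gives $\sigma_N\le5e$, and $\sigma_k\le5\cdot2^{-k/2}D$ for $k<N$.

For $t\le2D$ we have $\theta(t)\le e\,(t/(2D))^\alpha$. By Jensen's inequality, for $k<N$,

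$$\|\mathbb E\xi_{k+1}-\mathbb E\xi_k\|\le\mathbb E\,\theta(\|\xi_k-\xi_k'\|)\le e\Big(\frac{\sqrt2\,\sigma_k}{2D}\Big)^\alpha\le4e\,2^{-k\alpha/2}.$$

Since $d_S(\mathbb E\xi_N)\le\sigma_N$ and $1-2^{-\alpha/2}\ge\alpha/4$, we conclude that $d_S(z)\le5e+16e/\alpha\le128\,\theta(D)/\alpha$. □

**Theorem 4.1** *For a nonempty closed subset $S$ of a Hilbert space $\mathcal H$, the following are equivalent:*

*(a) $S=M^{-1}(\overline y)$ for a multimapping $M$ from $\mathcal H$ into some Banach space, which has a closed $C$-normally $\omega(\cdot)$-regular graph and is $\gamma\varphi$-subregular for $\overline y$ on $\mathcal H$ for some $\gamma\ge1$;*

*(b) $S$ satisfies* (B$_\kappa$) *for some $\kappa>0$;*

*(c) $S$ is representable.*

*If $\mathcal H$ is finite dimensional, or if $\varphi(s)/s^\alpha$ is nondecreasing for some $\alpha\in\,]0,1]$, they are also equivalent to:*

*(d) $S$ satisfies* (C$_\kappa$) *for some $\kappa>0$.*

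*Proof* Proposition 3.1, applied with the gauge $\gamma\varphi$, gives (a)⇒(b). Since (B$_\kappa$) implies (C$_{2\kappa}$) and (H$_{2\kappa}$), assertion (b) implies (d), and it implies (c) by Proposition 4.1. For (c)⇒(a), take $M=M_f$ and $\overline y=0$, and use Lemma 2.1. Under the additional assumption, (d)⇒(c) follows from Lemma 4.1 and Proposition 4.1. □

**Remark 4.1** The implication (d)⇒(c) can fail without the additional assumption. By [10, Theorem 3.1 and proof of Theorem 3.5], for each $n$ some Euclidean space contains a compact set whose chords stay within distance $1/2$ of it, while some point of its convex hull is at distance more than $n$ from it. Take a finite $1/2$-net $A_n$ of this set whose convex hull contains that point. The chords of $A_n$ stay within distance $1$ of $A_n$.

Let $m_n$ and $D_n$ be the least and greatest distances between distinct points of $A_n$. Choose $h_n>0$ inductively so that

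$$h_{n+1}\le\frac{h_n}2,\qquad h_nD_n\le\frac12,\qquad h_nD_n^2\Big(1+\sum_{j<n}\frac1{m_jh_j}\Big)\le1.$$

Put $\omega(t):=t^2$ and $\varphi(s):=s+\sum_n\min\{h_n,s/(m_nh_n)\}$. Let $S\subset\ell_2$ be a union of isometric copies of the sets $h_nA_n$ at mutual distances at least $1$.

For a chord of length $t$ in the $n$th copy, the left side of (C$_1$) is at most $\min\{h_n,\lambda t\}\le\varphi(\lambda t^2)$. For a chord joining two copies, it is at most $\lambda t\le\lambda t^2$. Hence (C$_1$) holds. On the other hand, $\varphi(\omega(h_nD_n))\le3h_n$, whereas the hull of the $n$th copy contains a point at distance at least $nh_n$ from $S$. Thus (H$_\kappa$) fails for every $\kappa$, and $S$ is not representable. ■

## 5 Optimality of the Modulus $\widehat\omega(\cdot)$

Our examples are graphs of functions of one variable. For $g:\mathbb R\to\mathbb R$, $u,u'\in\mathbb R$ and $\lambda\in[0,1]$, write

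$$\Delta g:=g(u+\lambda(u'-u))-(1-\lambda)g(u)-\lambda g(u').$$

Set $c_0:=1/46080$. Suppose that $g$ is continuous and

$$|\Delta g|\le3c_0\,\varphi\big(\lambda\omega(|u'-u|)\big)\quad\text{for all }u,u',\lambda.\tag{5.1}$$

Then $\operatorname{gph}g$ satisfies (C$_{3c_0}$), and hence (H$_{24c_0}$) by Lemma 4.1(a). Since $1920\cdot24\,c_0=1$, Proposition 4.1 shows that *$\operatorname{gph}g$ is $1$-representable*.

We build such functions from the truncations $\chi_r(u):=\max\{-r,\min\{r,u\}\}$.

**Lemma 5.1** *Whether or not $\widehat\omega$ is finite, one has, for all $\tau>0$, $u,u'\in\mathbb R$ and $\lambda\in[0,1]$,*

$$\int_0^\tau r\mu(r)\,dr\le\varphi(\omega(\tau))\qquad\text{and}\qquad\int_0^{+\infty}|\Delta\chi_r|\,\mu(r)\,dr\le3\,\varphi\big(\lambda\omega(|u'-u|)\big).$$

*Proof* The first inequality follows from $r\varepsilon'(r)\le\omega'(r)$ and a change of variable.

For the second, put $t:=|u'-u|$ and $w:=\lambda\omega(t)$. We may assume $w>0$. Clearly $|\Delta\chi_r|\le2r$. Since $\chi_r$ is nondecreasing and $1$-Lipschitz, the two numbers

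$$\chi_r(u+\lambda(u'-u))-\chi_r(u)\quad\text{and}\quad\lambda\big(\chi_r(u')-\chi_r(u)\big)$$

both lie in $[0,\lambda t]$ or both lie in $[-\lambda t,0]$. Hence also $|\Delta\chi_r|\le\lambda t$.

Further, $\Delta\chi_r=0$ unless $r$ belongs to $J:=\{|v|:v\text{ lies between }u\text{ and }u'\}$. This is an interval of length at most $t$, so $\int_J\varepsilon'\le\varepsilon(t)$.

Split the integral at $r_0:=\omega^{-1}(w)$. The part over $]0,r_0]$ is at most $2\varphi(w)$, by the first inequality. The other part is at most

$$\lambda t\,\varphi'(w)\int_J\varepsilon'\le w\varphi'(w)\le\varphi(w).\qquad\square$$

**Theorem 5.1** *For each pair $(\omega,\varphi)$ satisfying the standing assumption, there is a multimapping $M:\mathbb R^2\rightrightarrows\mathbb R$ with closed $C$-normally $\omega(\cdot)$-regular graph, which is $\varphi$-subregular for $0$ on $\mathbb R^2$, such that $S:=M^{-1}(0)$ is the graph of a continuous function and the following hold.*

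*(a) If $\widehat\omega$ is finite, then $0\in S$, and whenever $S$ is $F$-normally or $C$-normally $\rho(\cdot)$-regular relative to $B(0,\delta)$, one has*

$$\rho(t)\ge10^{-6}\min\{t,\widehat\omega(t)\}\quad\text{for all }t\in\,]0,\delta[.$$

*(b) If $\widehat\omega$ is not finite, then $N^L(S;x)=\mathbb R^2\ne N^F(S;x)$ for every $x\in S$. In particular, $S$ is nowhere Fréchet–Clarke regular.*

*Proof* It suffices to find a continuous $g$ which satisfies (5.1) and whose graph has the stated property. Indeed, $S=\operatorname{gph}g$ is then $1$-representable by some $f$, and $M=M_f$ is suitable by Lemma 2.1.

(a) Define

$$g(u):=c_0\int_0^{+\infty}(u-\chi_r(u))\,\mu(r)\,dr=c_0\int_0^u\widehat\varepsilon(|v|)\,dv.$$

Lemma 5.1 gives (5.1). Since $g(0)=g'(0)=0$, we have $(0,1)\in N^F(S;0)$. By concavity of $\widehat\varepsilon$, we have $g(u)\ge c_0\,\widehat\omega(u)/2$ for $u\ge0$.

Given $t\in\,]0,\delta[$, choose $u>0$ with $\|(u,g(u))\|=t$. Normal regularity gives $\rho(t)\ge g(u)$. Either $g(u)\ge t/2$, or $u\ge t/2$. In the latter case,

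$$g(u)\ge\frac{c_0}2\,\widehat\omega(t/2)\ge\frac{c_0}8\,\widehat\omega(t)\ge10^{-6}\,\widehat\omega(t).$$

(b) For $0<\sigma\le\tau$, put $b_{\sigma,\tau}:=\int_\sigma^\tau\chi_r\,\mu(r)\,dr$. This function is of class $C^1$, and it is constant on each of the half-lines $]-\infty,-\tau]$ and $[\tau,+\infty[$. By Lemma 5.1, $|b_{\sigma,\tau}|\le\varphi(\omega(\tau))$. Since $\int_0^\tau\mu=+\infty$, the slope $b_{\sigma,\tau}'(0)=\int_\sigma^\tau\mu$ takes every nonnegative value as $\sigma$ runs over $]0,\tau]$.

Choose a dense sequence $(u_k,s_k)_{k\ge1}$ in $\mathbb R^2$ with the $u_k$ pairwise distinct. Let $d_k$ be the minimum of $1$ and the numbers $|u_k-u_j|$, $j<k$. Choose $\tau_k\in\,]0,d_k/2]$ with $\varphi(\omega(\tau_k))\le d_k$. Then choose $\sigma_k$ and a sign inductively so that

$$g_k:=\pm2^{-k}c_0\,b_{\sigma_k,\tau_k}(\cdot-u_k)\quad\text{satisfies}\quad\sum_{j\le k}g_j'(u_k)=s_k.$$

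As $|g_k|\le2^{-k}d_k$, the series $g:=\sum_kg_k$ converges uniformly. Its sum is continuous and satisfies (5.1) by Lemma 5.1.

For $k>j$, the function $g_k$ is constant on $[u_j-d_k/2,u_j+d_k/2]$. Hence $g_k'(u_j)=0$, and

$$|g_k(u)-g_k(u_j)|\le2^{2-k}|u-u_j|\quad\text{for all }u\in\mathbb R.$$

By dominated convergence, $g$ is differentiable at $u_j$ with $g'(u_j)=s_j$. Thus the line $\mathbb R(-s_j,1)$ consists of Fréchet normals to $S$ at $(u_j,g(u_j))$.

By density and the continuity of $g$, for each $x\in S$ the closed cone $N^L(S;x)$ contains all the lines $\mathbb R(-s,1)$, $s\in\mathbb R$. It is therefore $\mathbb R^2$. Finally, $x$ is not isolated in $S$. A cluster point of the unit vectors $(x'-x)/\|x'-x\|$, as $S\setminus\{x\}\ni x'\to x$, is not a Fréchet normal at $x$. □

**Corollary 5.1** *Consider all multimappings between Banach spaces which have a closed $C$-normally $\omega(\cdot)$-regular graph and are $\varphi$-subregular for some $\overline y$ on the whole space.*

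*(a) All their solution sets are Fréchet–Clarke regular at every point if and only if $\widehat\omega$ is finite.*

*(b) All their solution sets are, near each of their points, $F$-normally $c\,\omega(\cdot)$-regular for some $c>0$ if and only if $\varphi(s)/s$ is bounded.*

*Proof* Assertion (a) follows from Theorems 3.1 and 5.1(b).

If $\varphi(s)\le\gamma s$ for all $s$, then $\widehat\omega\le\gamma\omega$, and Theorem 3.1 applies. Conversely, assume the regularity stated in (b). In $\mathbb R^2$, the defining inequality passes from Fréchet to limiting normals. The set of Theorem 5.1(b) would therefore give $t\le c\,\omega(t)$ for small $t$, which is false. So $\widehat\omega$ is finite. Theorem 5.1(a) then yields, for small $t$,

$$\varphi'(\omega(t))\,\varepsilon(t)\le\widehat\varepsilon(t)\le10^6c\,\varepsilon(t).$$

Hence $\varphi'$ is bounded, and so is $\varphi(s)/s$. □

There is a second threshold, beyond which (1.2) places no restriction on the solution set.

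**Proposition 5.1** *Let $\mathcal H$ be a nonzero Hilbert space. Every nonempty closed subset of $\mathcal H$ is representable if and only if $\liminf_{t\downarrow0}\varphi(\omega(t))/t>0$.*

*Proof* The ratio $\varphi(\omega(t))/t$ is at least $\varepsilon(t)$. If its lower limit at $0$ is positive, there is thus $\kappa$ such that $t\le\kappa\varphi(\omega(t))$ for all $t\ge0$. Taking $t:=\min_i\|x_i-z\|$ shows that every nonempty closed set satisfies (B$_\kappa$), and Theorem 4.1 applies.

Otherwise, choose $t_k>0$ with $t_{k+1}\le t_k/4$ and $\varphi(\omega(t_k))/t_k\to0$. Let $v$ be a unit vector and $S:=\{0\}\cup\{t_kv:k\ge1\}$. Then $d_S(t_kv/2)\ge t_k/4$, so (C$_\kappa$) fails for every $\kappa$. □

**Corollary 5.2** *Let $\omega(t)=t^p$ and $\varphi(s)=s+s^q$, with $1<p\le2$ and $0<q\le1$. Let $S$ be a nonempty closed subset of a Hilbert space.*

*(a) If $pq\le1$, then $S$ is representable.*

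*(b) If $pq>1$, then $S$ is representable if and only if it is $C$-normally regular with modulus $ct^{pq}$ for some $c>0$.*

*Proof* Assertion (a) follows from Proposition 5.1. If $pq>1$, then

$$\widehat\omega(t)=t^p+\frac{q(p-1)}{pq-1}\,t^{pq}.$$

By Theorems 4.1 and 3.1, a representable set has a multiple of $\widehat\omega$ as a modulus. Using this for $t\le1$, and the trivial modulus $t$ for $t\ge1$, gives a modulus $ct^{pq}$.

Conversely, Lemma 3.1 applies to the modulus $ct^{pq}$, because $ct^{pq-1}$ is a gauge. Together with Jensen's inequality, it gives

$$d_S(z)\le4c\sum_i\lambda_i\|x_i-z\|^{pq}\le4c\Big(\sum_i\lambda_i\|x_i-z\|^p\Big)^q.$$

This implies (B$_{4c}$), and Theorem 4.1 concludes the proof. □

**Remark 5.1** In the following two examples, the formulas for the gauges are used near $0$ and extended affinely.

Let $\omega(t)=t^2$ and $\varphi(s)=\sqrt s\,/\log^b(1/s)$, with $b>0$. For $b>1$, the optimal modulus has order $t/\log^{b-1}(1/t)$. For $0<b\le1$, nowhere regular solution sets occur, although not every closed set is representable. The two thresholds are therefore distinct.

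Let $\varepsilon(t)=1/\log^a(1/t)$ and $\varphi(s)=s\log^b(1/s)$, with $a,b>0$. Then $\widehat\omega$ is finite exactly when $b<a$. The usual Dini condition on midpoint errors, $\int_0^1\varphi(\omega(t))\,t^{-2}\,dt<+\infty$, would require $b<a-1$. ■
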